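\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\e{\mathrm{e}}
\def\cS{\mathcal{S}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}
\def\one{\mathbf{1}}

\begin{document}
\title{Using memory to control parallel queues under decentralized information: the heavy-traffic optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several dispatchers route Poisson arrivals to parallel queues, and some may also reject them. They have a common clock, shared randomness and unlimited memory, but exchange no messages. Each sees only its own arrivals and an arbitrary, possibly empty, set of queues. We prove that the least mean number of customers over all such policies is $V^2/(2\Delta)+O(\log(1/\Delta))$ as the unused capacity $\Delta$ tends to zero, where $V$ is the value of an explicit second-order cone program. We assume a fixed connected network in which every route can carry flow at full load. Service times are light-tailed, and an observed queue has exponential service and is no dispatcher's only option. The optimum is attained, within the error term, by tracking linear targets and signaling through the timing of admissions. This gives the exact heavy-traffic Price of Forgetting for every pattern of observation, and identifies the routing networks that match a fully informed planner.
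\end{abstract}

\section{Introduction}

In the model of \citet{EH75} nobody sees the queue, and congestion is controlled by choosing the rate of a Poisson stream. \citet{HR26} showed that a controller who cannot see the queue still gains by remembering \emph{when} it last admitted a customer. They measure the gain by a Price of Forgetting, a term that \citet{AG11} introduced for a broker who routes customers to unobservable queues and remembers its past decisions.

Both models have one controller, and it observes no queue. A service system with several entrances lies between this extreme and that of a fully informed planner. Each entrance has its own dispatcher, who can use some of the servers, may or may not be allowed to turn customers away, and sees a few of the queues at most. What is the best performance that these dispatchers can achieve by using everything they remember?

The question is difficult for two reasons. The relevant state of an unobserved queue is a probability distribution that depends on the whole past. Moreover, the actions of one dispatcher change what another one sees, so a routing decision can also serve as a message. Problems with this second feature can have nonlinear solutions even under linear dynamics, quadratic costs and Gaussian noise \citep{W68}.

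In this paper we answer the question in heavy traffic, for an arbitrary pattern of observation. Each arrival stream and each server is a source of random fluctuation. A dispatcher who knows a source can move its fluctuation among the destinations available to it. It knows its own arrivals and the servers it observes, and it also knows whatever is known to a dispatcher who can feed a queue that it observes. Let $V$ be the smallest possible sum, over the queues, of the standard deviations left after these moves. Then the least mean number of customers in the system is
\[
\frac{V^2}{2\Delta}+O\left(\log\frac1\Delta\right),
\]
where $\Delta$ is the unused service capacity.

The assumptions are given in Section~\ref{sec:model}. The network is fixed and connected, and every route can carry flow at full load. Arrivals are Poisson and service times have an exponential moment. An observed queue has exponential service and is no dispatcher's only option. When rejection is allowed, demand strictly exceeds capacity. In particular, we do not treat admission control at or below critical load.

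The result is Theorem~\ref{thm:main}, and our work has three parts. First, we prove the lower bound for all policies (Proposition~\ref{prop:lower}). We look back from the present over a random period at each queue, and choose these periods so that no dispatcher can tell its destinations apart. The routing decisions then cancel from the bound exactly. Second, we construct a policy that attains the bound (Proposition~\ref{prop:upper}). Third, we derive the optimal social welfare and the Price of Forgetting, and determine when partial observation is as good as full observation (Section~\ref{sec:PoF}).

\subsection{Literature}

\citet{HR26} study one M/M/1 queue and a gate that closes for a fixed time after each admission. \citet{H85} shows that regular splitting sequences are optimal for feeding an exponential queue without feedback. \citet{AG11} bound the gain of a single broker from remembering its decisions. With exponential servers the gain is at most a factor of two.

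\citet{Y25} is the closest work. He considers a single dispatcher who can use every server and cannot reject. He finds policies that are optimal in heavy traffic at three levels of information: no state information, the arrival history, and the service history. The tracking rule in Section~\ref{sec:upper} is of the same type as his chasing policies. He allows renewal arrivals and general service times throughout, which we do not. We allow any number of differently informed dispatchers, restricted routes, arbitrary sets of observed queues, and rejection, and we obtain an additive error bound.

\citet{FS78}, \citet{KL93} and \citet{S05} develop resource pooling in heavy traffic when routing decisions can use the queue lengths. Much less is known about optimal routing with decentralized information. \citet{OT14} solve a symmetric model with two stations, in which each controller signals its queue length through its routing decisions. We know of no earlier solution for general patterns of observation.

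\citet{R62} and \citet{HC72} prove that linear rules are optimal for quadratic Gaussian teams with static and with partially nested information, respectively. Our theorem is a counterpart for queues, whose cost is not quadratic. The idea of embedding messages in control actions at negligible cost appears in \citet{SA74}. \citet{G16} bound the cost of an arbitrary inventory policy by evaluating a maximum at the maximizing index of an auxiliary random walk. We also use this device. The new step is to build the auxiliary processes jointly, from the dual of the program that defines $V$.

\section{Model}\label{sec:model}

There is a set $\cS$ of $n$ servers, each with its own first-come first-served queue, and a finite set $\cD$ of dispatchers. Customers reach dispatcher $d$ according to a Poisson process $N_d$. Each is sent at once to one of the \emph{options} in a nonempty set $\Gamma_d\subseteq\cS\cup\{0\}$, where $0$ stands for rejection. Service times at $s$ are iid with mean $1/\mu_s$ and coefficient of variation $c_s$. All arrival processes and service times are independent. The system starts empty, $Q_s(t)$ is the number of customers at $s$, and $\mu=\sum_s\mu_s$.

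Dispatcher $d$ observes the queues in an arbitrary set $O_d\subseteq\cS$. A \emph{policy} lets its decision depend measurably on the time, on the past of $N_d$ and of $Q_s$ for $s\in O_d$, on its earlier decisions, and on a random seed. The seed is common to all dispatchers and independent of arrivals and services. A queue is \emph{observed} if it belongs to some $O_d$.

Fix nominal arrival rates $\lambda_d$, and let $\cG$ be the bipartite graph that joins each dispatcher to its options. We assume the following throughout.
\begin{itemize}
\item[(A1)] Service times have a finite exponential moment. If $s$ is observed, then its service times are exponential and every $d$ with $s\in\Gamma_d$ has another option.
\item[(A2)] The graph $\cG$ is connected, and there are flows $f_{ds}>0$ on its edges with $\sum_{s\in\Gamma_d}f_{ds}=\lambda_d$ for all $d\in\cD$ and $\sum_df_{ds}=\mu_s$ for all $s\in\cS$.
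\end{itemize}
For a small $\Delta>0$ we distinguish two regimes:
\begin{itemize}
\item \textbf{Routing:} No dispatcher can reject, so $\sum_d\lambda_d=\mu$. The rate of $N_d$ is $r_d=(1-\Delta/\mu)\lambda_d$.
\item \textbf{Admission:} Some dispatcher can reject, so $\sum_d\lambda_d>\mu$. The rate of $N_d$ is $r_d=\lambda_d$.
\end{itemize}
Let $A_{ds}(t)$ be the number of customers that $d$ sends to $s$ in $[0,t]$, and let $A_s=\sum_dA_{ds}$. The congestion and the throughput of a policy $\pi$ are
\[
L(\pi)=\limsup_{T\to\infty}\frac1T\int_0^T\sum_{s\in\cS}\E Q_s(t)\,dt\ ,\qquad
a(\pi)=\liminf_{T\to\infty}\frac1T\sum_{s\in\cS}\E A_s(T)\ .
\]
We study
\[
L^*(\Delta)=\inf\{L(\pi):a(\pi)\ge\mu-\Delta\}\ .
\]
In the routing regime every policy meets the constraint.

Write $d'\to d$ if $\Gamma_{d'}\cap O_d\neq\emptyset$, that is, if $d'$ can feed a queue that $d$ observes. Let $P_d$ consist of $d$ and all dispatchers from which a directed path leads to $d$. We call the elements of $J=\cD\cup\cS$ \emph{sources}, and say that $d$ \emph{knows} the sources in
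\[
I_d=P_d\cup\bigcup_{d'\in P_d}O_{d'}\ .
\]
The variance rates of the sources are $\sigma_d^2=\lambda_d$ and $\sigma_s^2=\mu_sc_s^2$. We also put $r_s=\mu_s$.

An \emph{allocation} is a family of real weights $w_{ds}^j$, equal to zero unless $s\in\Gamma_d$ and $j\in I_d$, such that
\begin{equation}\label{eq:alloc}
\sum_{s\in\Gamma_d}w_{ds}^j=\one\{j=d\}\ ,\qquad d\in\cD,\ j\in I_d\ .
\end{equation}
The weight $w_{ds}^j$ is the response of the flow from $d$ to $s$ to a fluctuation of source $j$. The resulting fluctuation at server $s$ is described by the vector $x_s\in\mathbb{R}^J$ with coordinates
\[
x_s^j=\sigma_jw_s^j\ ,\qquad w_s^j=\sum_dw_{ds}^j-\one\{j=s\}\ .
\]
With $\|\cdot\|$ the Euclidean norm, define
\begin{equation}\label{eq:V}
V=\min_{\text{allocations}}\ \sum_{s\in\cS}\|x_s\|\ .
\end{equation}
This is a second-order cone program. The minimum is attained, because the objective is a norm of $(x_s)_{s\in\cS}$, which ranges over an affine subspace.

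\begin{theorem}\label{thm:main}
Under (A1) and (A2), in either regime and for any sets $O_d$,
\[
L^*(\Delta)=\frac{V^2}{2\Delta}+O\left(\log\frac1\Delta\right)\qquad\text{as }\Delta\downarrow0\ .
\]
\end{theorem}

The theorem follows from Propositions~\ref{prop:lower} and~\ref{prop:upper}. Throughout, $\Delta$ is sufficiently small. The positive constants $C,c$, and those implicit in $O(\cdot)$, may depend on the network. They do not depend on $\Delta$, on time or on the policy.

\section{A lower bound for all policies}\label{sec:lower}

For an observed server $s$, let $N_s$ be the rate $\mu_s$ Poisson process of potential service completions. A customer departs at each of its points at which the queue is nonempty. We extend all the Poisson processes to negative times, where they have no effect on the system.

Fix $t>0$. If $j$ is a dispatcher or an observed server, let $\bar N_j(u)$ be the number of points of $N_j$ in $[t-u,t]$. If $s$ is unobserved, let $\bar N_s$ be an ordinary renewal process generated by its service distribution, independent of everything else. Let $\bar A_{ds}(u)$ count the customers sent by $d$ to $s$ in $[t-u,t]$, and let $\bar A_s=\sum_d\bar A_{ds}$.

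\begin{lemma}\label{lem:rep}
Under any policy, the decisions of $d$ are determined by the seed and by $(N_j)_{j\in I_d}$. Moreover, for every server $s$,
\begin{equation}\label{eq:rep}
\E Q_s(t)=\E\sup_{u\ge0}\{\bar A_s(u)-\bar N_s(u)\}\ ,
\end{equation}
and the supremum may be restricted to $u\le t$.
\end{lemma}
\begin{proof}
The dispatchers in $P_d$ observe only queues in $I_d$, and every dispatcher who can feed such a queue is in $P_d$. The first claim follows by induction over the successive points of the processes $N_j$, $j\in I_d$.

For an observed server, \eqref{eq:rep} is the usual reflection formula and holds pathwise. An unobserved server belongs to no $I_d$, so its arrivals are independent of its service times. Condition on its arrivals up to time $t$. Number them backwards, with ages $a_1\le a_2\le\cdots$ and service times $\zeta_1,\zeta_2,\dots$. Then $Q_s(t)\ge k$ if and only if the $k$th of them is still present, that is,
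\[
\zeta_k+\dots+\zeta_m>a_m\quad\text{for some }m\ge k\ .
\]
Replacing the sums by $\zeta_1+\dots+\zeta_{m-k+1}$ does not change the probability of this event. It therefore equals the probability that $m-\bar N_s(a_m)\ge k$ for some $m$. Summing over $k\ge1$ gives \eqref{eq:rep}. The last claim holds because $\bar A_s$ is constant on $[t,\infty)$.
\end{proof}

We use the strong approximation of renewal processes \citep{KMT76,CHS87}. Let $N$ be a renewal process with rate $r$ and variance rate $\sigma^2$, whose intervals have a finite exponential moment. It can be coupled with a standard Brownian motion $B$ so that, for all $T\ge2$ and $z\ge0$,
\[
\Pr\Bigl(\sup_{u\le T}|N(u)-ru-\sigma B(u)|>C\log T+z\Bigr)\le C\e^{-cz}\ .
\]
Apply this to each $\bar N_j$ separately, and take a union bound over $T=2,4,8,\dots$. On an enlarged probability space we obtain standard Brownian motions $B_j$ and a random variable $\xi$, with $\E\xi^2\le C$, such that
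\begin{equation}\label{eq:KMT}
|\bar N_j(u)-r_ju-\tilde\sigma_jB_j(u)|\le\xi\log(\e+u)\ ,\qquad u\ge0,\ j\in J\ .
\end{equation}
Here $\tilde\sigma_s=\sigma_s$ and $\tilde\sigma_d=\sqrt{r_d}$, so $0\le\sigma_j-\tilde\sigma_j\le C\Delta$. The constants are uniform in $\Delta$, since changing a Poisson rate only rescales time. The sources, each taken together with its Brownian motion, are independent of one another and of the seed. We use the same joint law of $(\bar N_j,B_j)$ for every $t$.

We also recall that, for a standard Brownian motion $W$ and $\theta>0$, the maximum of $W(u)-\theta u$ over $u\ge0$ has mean $1/(2\theta)$ and is attained at an almost surely unique time $\tau$. Differentiating the mean with respect to $\theta$ gives
\begin{equation}\label{eq:BM}
\E\tau=\frac1{2\theta^2}\ ,\qquad\text{and hence}\qquad\E W(\tau)=\frac1\theta\ .
\end{equation}

\begin{proposition}\label{prop:lower}
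Every policy with $a(\pi)\ge\mu-\Delta$ satisfies
\[
L(\pi)\ge\frac{V^2}{2\Delta}-C\log\frac1\Delta\ .
\]
\end{proposition}
\begin{proof}
We may assume that $V>0$.

\emph{Step 1: dual vectors.} Take an optimal allocation. The objective in \eqref{eq:V} has a subgradient there that is orthogonal to all feasible directions. This is a family of vectors $y_s\in\mathbb{R}^J$, $s\in\cS$, with $\|y_s\|\le1$ and $\langle y_s,x_s\rangle=\|x_s\|$. Put $y_0=0$.

If $j\in I_d$, then $\sigma_j>0$, and moving weight $w^j_{d\,\cdot}$ between two options of $d$ is a feasible direction. Hence there are numbers $p_d^j$ such that
\begin{equation}\label{eq:dual}
y_s^j=p_d^j\qquad\text{for all }s\in\Gamma_d,\ j\in I_d\ .
\end{equation}
Together with \eqref{eq:alloc}, this yields
\begin{equation}\label{eq:dualvalue}
V=\sum_{s\in\cS}\langle y_s,x_s\rangle=\sum_d\sigma_dp_d^d-\sum_{s\in\cS}\sigma_sy_s^s\ .
\end{equation}

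\emph{Step 2: look-back times.} Let $B_0$ be another standard Brownian motion, independent of everything else. For $s\in\cS\cup\{0\}$ define the standard Brownian motion
\[
W_s=\sum_{j\in J}y_s^jB_j+\sqrt{1-\|y_s\|^2}\,B_0\ .
\]
Let $\theta=\Delta/V$, and let $\tau_s$ maximize $W_s(u)-\theta u$.

The process $B_j-y_s^jW_s$ is a multiple of a Brownian motion independent of $W_s$. It therefore has mean zero at $\tau_s$, and \eqref{eq:BM} gives $\E B_j(\tau_s)=y_s^j/\theta$. The function $\log^2(\e+u)$ is concave, so the Cauchy--Schwarz and Jensen inequalities give $\E[\xi\log(\e+\tau_s)]\le C\log(1/\Delta)$. By \eqref{eq:KMT},
\begin{equation}\label{eq:means}
\E\bar N_j(\tau_s)=\frac{r_j}{2\theta^2}+\frac{\sigma_jy_s^j}{\theta}+O\left(\log\frac1\Delta\right).
\end{equation}
Replacing $\tilde\sigma_j$ by $\sigma_j$ here costs only $O(\Delta/\theta)=O(1)$.

\emph{Step 3: the routing decisions cancel.} Let $\cF_d$ be generated by the seed and by the entire paths of $N_j$ and $B_j$ for $j\in I_d$. By \eqref{eq:dual}, for every $s\in\Gamma_d$,
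\[
W_s=\sum_{j\in I_d}p_d^jB_j+W_s'\ ,
\]
where $W_s'$ is a Brownian motion independent of $\cF_d$, with variance rate $1-\sum_{j\in I_d}(p_d^j)^2$. Neither this rate nor the first term depends on $s$. Thus the conditional law of $\tau_s$ given $\cF_d$ is the same for all $s\in\Gamma_d$.

The functions $\bar A_{ds}(\cdot)$ are $\cF_d$-measurable by Lemma~\ref{lem:rep}. Fixing any $s(d)\in\Gamma_d$, we obtain
\begin{equation}\label{eq:cancel}
\sum_{s\in\Gamma_d}\E\bar A_{ds}(\tau_s)=\sum_{s\in\Gamma_d}\E\bar A_{ds}(\tau_{s(d)})=\E\bar N_d(\tau_{s(d)}\wedge t)\ .
\end{equation}
The last expression does not involve the policy. It converges to $\E\bar N_d(\tau_{s(d)})$ as $t\to\infty$, because the joint law of $\bar N_d$ and $\tau_{s(d)}$ does not depend on $t$.

\emph{Step 4: summation.} Evaluate the supremum in \eqref{eq:rep} at $u=\tau_s$ and sum over the servers. Let $r=\sum_dr_d$. Using \eqref{eq:cancel}, and then \eqref{eq:means} and \eqref{eq:dualvalue}, we get, for all large $t$,
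\begin{align*}
\sum_{s\in\cS}\E Q_s(t)&\ge\sum_d\E\bar N_d(\tau_{s(d)}\wedge t)-\sum_{s\in\cS}\E\bar N_s(\tau_s)-\E\bar A_0(\tau_0)\\
&\ge\frac{r-\mu}{2\theta^2}+\frac V\theta-\E\bar A_0(\tau_0)-C\log\frac1\Delta\ .
\end{align*}
The time $\tau_0$ is independent of the system. A rejection at time $t'\le t$ is therefore counted in $\bar A_0(\tau_0)$ with probability $\Pr(\tau_0\ge t-t')$. It follows that the integral of $\E\bar A_0(\tau_0)$ over $t\in[0,T]$ is at most $\E\tau_0\,\E A_0(T)$. The throughput constraint gives $\limsup_T\E A_0(T)/T\le r-\mu+\Delta$. Averaging over $t$,
\[
L(\pi)\ge\frac V\theta-\frac\Delta{2\theta^2}-C\log\frac1\Delta=\frac{V^2}{2\Delta}-C\log\frac1\Delta\ .\qedhere
\]
\end{proof}

\begin{remark}
The proof uses the information constraints only through the first claim of Lemma~\ref{lem:rep}. The bound therefore remains valid if messages are free along the arcs $d'\to d$, and even if each $d$ is told in advance the whole future of the sources in $I_d$.
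\end{remark}

\section{Optimal routing with signaling}\label{sec:upper}

We now construct a policy that attains the bound. Fix an optimal allocation in \eqref{eq:V}, and divide the unused capacity among the servers as
\[
\delta_s=(1-\Delta)\Delta\frac{\|x_s\|}{V}+3\eta\ ,\qquad\eta=\frac{\Delta^2}{3n}\ ,
\]
where $\|x_s\|/V$ is read as $1/n$ if $V=0$. Then $\sum_s\delta_s=\Delta$. By adjusting the flows of (A2) along a spanning tree of $\cG$, we find $g_{ds}=f_{ds}+O(\Delta)$ with
\[
\sum_{s\in\Gamma_d}g_{ds}=r_d\quad(d\in\cD)\ ,\qquad\sum_dg_{ds}=\mu_s-\delta_s\quad(s\in\cS)\ .
\]
In the routing regime this is possible because both totals equal $\mu-\Delta$. In the admission regime the vertex $0$ absorbs the difference.

Dispatcher $d$ would like $A_{ds}$ to follow the target
\begin{equation}\label{eq:target}
Z_{ds}(t)=g_{ds}t+\sum_{j\in I_d}w_{ds}^j\bigl(N_j(t)-r_jt\bigr)\ .
\end{equation}
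By \eqref{eq:alloc}, $\sum_{s\in\Gamma_d}Z_{ds}=N_d$. The dispatcher does not see all the counts in \eqref{eq:target}, so it works with estimates $\hat N_j^d$. The policy has three components.

\paragraph{Direct observation.} A dispatcher who observes $s$ sees the points of $N_s$ only while the queue is nonempty. While it is empty, all its observers use instead the points of an auxiliary rate $\mu_s$ Poisson process drawn from the seed. The spliced processes and the arrival streams have constant intensities and no common jumps. By the multivariate form of Watanabe's theorem they are independent Poisson processes \citep[Chapter~II]{B81}. The spliced process produces the same departures as $N_s$, so we take it as $N_s$ from now on. We can thus set $\hat N_j^d=N_j$ when $j=d$ or $j\in O_d$.

\paragraph{Signaling.} For every other $j\in I_d$, choose a shortest directed path to $d$ from the dispatchers who see $j$ directly. Let $d'\to d$ be its last arc, and choose $s\in\Gamma_{d'}\cap O_d$. We call $(j,d',d,s)$ a \emph{channel}. Give each channel its own window of length $\varepsilon$, repeated with period one, with different windows disjoint.

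During the window of this channel, dispatchers other than $d'$ avoid $s$. Dispatcher $d'$ sends one customer to $s$, as a \emph{report}, for every $K$ points of source $j$ that it has learned about. Precisely, let $R(t)$ count the reports so far. A customer who reaches $d'$ at a time $t$ in the window is sent to $s$ if
\[
R(t-)<\lfloor\hat N_j^{d'}(t)/K\rfloor\ ,
\]
and to another option otherwise. Assumption (A1) provides the alternative options. The reports are exactly the upward jumps of $Q_s$ in the window. Hence $d$ sees $R$, and it sets $\hat N_j^d=KR$.

Let $F_d(t)$ count the arrivals at $d$ during all the windows. We fix $\varepsilon$ so small that $\E F_d(1)\le f_{ds}/2$ on every edge. We then fix an integer $K$ so large that $K\varepsilon r_{d'}\ge r_j+1$ for every channel. Neither constant depends on $\Delta$.

\paragraph{Tracking.} Let $\hat Z_{ds}$ be \eqref{eq:target} with $\hat N_j^d$ in place of $N_j$. A customer who reaches $d$ at a time $t$ outside the windows is sent to an option $s\in\Gamma_d$ that maximizes $\hat Z_{ds}(t)-A_{ds}(t-)$.

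\medskip
To analyze the policy, call a process $Y$ \emph{light} if
\[
\Pr\Bigl(\sup_{k\le t\le k+1}|Y(t)|>z\Bigr)\le C\e^{-cz}\qquad\text{for all integers }k\ge0\text{ and all }z\ge0\ .
\]
Finite linear combinations of light processes, with bounded coefficients, are light.

\begin{lemma}\label{lem:light}
Let $Y$ be light.
\begin{enumerate}
\item[\rm(a)] Let $G$ be a linear combination, with bounded coefficients, of $t$ and of the Poisson processes $N_j$ restricted to fixed sets of times of period one. If $\E G(1)\le-\gamma$ for a constant $\gamma>0$, then the process $\sup_{0\le u\le t}\{Y(u)+G(t)-G(u)\}$ is light.
\item[\rm(b)] $\E\sup_{0\le u\le t}\{|Y(u)|-\eta(t-u)\}\le C\log(1/\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Y_i$ be the supremum of $|Y|$ on $[i,i+1]$, and $G_i$ the oscillation of $G$ there. Both have exponential tails, uniformly in $i$. For $t\in[k,k+1]$, the supremum in (a) lies between $Y(t)$ and
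\[
\max_{0\le i\le k}\{Y_i+G_i+G_k+G(k)-G(i)\}\ .
\]
The $i$th term exceeds $z$ only if
\[
Y_i+G_i+G_k>\frac{z+\gamma(k-i)}2\qquad\text{or}\qquad G(k)-G(i)>\frac{z-\gamma(k-i)}2\ .
\]
Each event has probability at most $C\e^{-c(z+k-i)}$. For the second this is Chernoff's bound, since the unit increments of $G$ are iid, with exponential moments and mean at most $-\gamma$. Summing over $i$ proves (a).

A union bound over unit intervals shows that the supremum in (b) exceeds $z$ with probability at most $C\sum_{i\ge0}\e^{-c(z+\eta i)}\le C\e^{-cz}/\eta$. Integrating the minimum of this bound and $1$ proves (b).
\end{proof}

\begin{lemma}\label{lem:track}
The processes $N_j-\hat N_j^d$, $j\in I_d$, and $A_{ds}-Z_{ds}$, $s\in\Gamma_d$, are light.
\end{lemma}
\begin{proof}
We show that $N_j-\hat N_j^d$ is nonnegative and light, by induction on the length of the shortest path chosen above. It is zero when $d$ sees $j$ directly. Otherwise consider the channel $(j,d',d,s)$, and let $\Pi(t)$ count the arrivals at $d'$ in its window. By construction $KR\le\hat N_j^{d'}\le N_j$.

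Let $u$ be the last point of $\Pi$ up to time $t$ that was not used for a report, or $0$ if there is none. Then $R(t)=\lfloor\hat N_j^{d'}(u)/K\rfloor+\Pi(t)-\Pi(u)$. With $G=N_j-K\Pi$, this gives
\[
0\le(N_j-\hat N_j^d)(t)\le K+\sup_{0\le u\le t}\bigl\{(N_j-\hat N_j^{d'})(u)+G(t)-G(u)\bigr\}\ .
\]
Since $\E G(1)\le-1$, Lemma~\ref{lem:light}(a) completes the induction. In particular, $\hat Z_{ds}-Z_{ds}$ is light.

Next, $\sum_{s\in\Gamma_d}\hat Z_{ds}=N_d$ by \eqref{eq:alloc}. At an arrival, the quantities compared by the tracking rule therefore sum to one, and the largest is positive. If the rule chooses $s$ at time $u$, then $A_{ds}(u)\le\hat Z_{ds}(u)+1$. This also holds at $u=0$. After the last such time, $d$ sends customers to $s$ only during windows. Hence, now with $G=F_d-Z_{ds}$,
\[
(A_{ds}-Z_{ds})(t)\le1+\sup_{0\le u\le t}\bigl\{(\hat Z_{ds}-Z_{ds})(u)+G(t)-G(u)\bigr\}\ .
\]
Here $\E G(1)\le f_{ds}/2-g_{ds}\le-f_{ds}/4$, so the right side is light. The differences $A_{ds}-Z_{ds}$ sum to zero over $s\in\Gamma_d$, so each is also bounded below by a light process.
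\end{proof}

\begin{proposition}\label{prop:upper}
The policy above satisfies $a(\pi)=\mu-\Delta$ and, for all $t$,
\[
\sum_{s\in\cS}\E Q_s(t)\le\frac{V^2}{2\Delta}+C\log\frac1\Delta\ .
\]
\end{proposition}
\begin{proof}
The process $D_s=\sum_d(A_{ds}-Z_{ds})$ is light by Lemma~\ref{lem:track}. Thus $\E A_s(t)=(\mu_s-\delta_s)t+O(1)$, which gives the throughput.

For $0\le u\le t$, with $D_s(0-)=0$, the definition of the targets gives
\[
\bar A_s(u)-\bar N_s(u)=-\delta_su+\sum_{j\in J}w_s^j\bigl(\bar N_j(u)-r_ju\bigr)+D_s(t)-D_s((t-u)-)\ .
\]
By \eqref{eq:KMT}, the sum is at most $X_s(u)+C\xi\log(\e+u)$, where $X_s=\sum_jw_s^j\tilde\sigma_jB_j$ is a Brownian motion with variance rate at most $\|x_s\|^2$. Splitting the drift in \eqref{eq:rep} into three parts,
\begin{align*}
\E Q_s(t)\le{}&\E\sup_{u\ge0}\{X_s(u)-(\delta_s-2\eta)u\}+\E\sup_{u\ge0}\{C\xi\log(\e+u)-\eta u\}\\
&+\E|D_s(t)|+\E\sup_{0\le u\le t}\{|D_s(u)|-\eta(t-u)\}\ .
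\end{align*}
The first term is at most $\|x_s\|^2/(2(\delta_s-2\eta))$. The second is at most $\E[C\xi\log(\e+C\xi/\eta)]$, which is $O(\log(1/\eta))$. The third is $O(1)$, and the fourth is $O(\log(1/\eta))$ by Lemma~\ref{lem:light}(b).

If $V=0$, the first terms vanish. Otherwise their sum is at most
\[
\sum_{s\in\cS}\frac{V\|x_s\|}{2(1-\Delta)\Delta}=\frac{V^2}{2\Delta}+O(1)\ .
\]
Since $\log(1/\eta)=O(\log(1/\Delta))$, the proof is complete.
\end{proof}

\begin{remark}
The order of the error in Theorem~\ref{thm:main} cannot be improved in general. For one observed M/M/1 queue with rejection, $V=0$. The fraction of time in state $k+1$ is at most $\lambda/\mu$ times that in state $k$, and the fraction in state $0$ is at most $\Delta/\mu$. Hence $L^*(\Delta)$ is of order $\log(1/\Delta)$; see also \citet{SSX14}.
\end{remark}

\section{Welfare comparison and the Price of Forgetting}\label{sec:PoF}

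As in \citet{HR26}, let each admitted customer bring a reward $\nu$, and let the holding cost be one per customer per unit of time. The social welfare is $u(\pi)=\nu a(\pi)-L(\pi)$. Denote its supremum over all policies by $u^*$.

\begin{corollary}\label{cor:welfare}
In the admission regime, $u^*=\nu\mu-V\sqrt{2\nu}+O(\log\nu)$ as $\nu\to\infty$.
\end{corollary}
\begin{proof}
A policy with $a(\pi)>\mu$ has $L(\pi)=\infty$. For any other policy put $\Delta=\max\{\mu-a(\pi),1/\nu\}$. If $\Delta$ is small enough for Proposition~\ref{prop:lower}, then
\[
\nu\mu-u(\pi)\ge\nu\Delta-1+\frac{V^2}{2\Delta}-C\log\nu\ge V\sqrt{2\nu}-1-C\log\nu\ .
\]
If it is not, the loss is at least $c\nu$. For the reverse inequality, use Proposition~\ref{prop:upper} with $\Delta=\max\{V/\sqrt{2\nu},1/\nu\}$.
\end{proof}

The memoryless benchmark is random routing (RR), under which each dispatcher chooses among its options independently, with fixed probabilities. Every queue is then M/G/1. If its unused capacity is $\delta_s$, the Pollaczek--Khinchine formula gives a mean of $(\mu_s+\sigma_s^2)/(2\delta_s)+O(1)$ customers. Minimizing the sum subject to $\sum_s\delta_s\le\Delta$ gives
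\[
L_{\mathrm{RR}}(\Delta)=\frac{V_{\mathrm{RR}}^2}{2\Delta}+O(1)\ ,\qquad V_{\mathrm{RR}}=\sum_{s\in\cS}\sqrt{\mu_s+\sigma_s^2}\ .
\]
In the admission regime the welfare gain over RR is therefore $(V_{\mathrm{RR}}-V)\sqrt{2\nu}+O(\log\nu)$. Following \citet{AG11}, we take the Price of Forgetting to be a ratio of delays. By Theorem~\ref{thm:main}, its heavy-traffic value is
\[
\mathrm{PoF}:=\lim_{\Delta\downarrow0}\frac{L_{\mathrm{RR}}(\Delta)}{L^*(\Delta)}=\left(\frac{V_{\mathrm{RR}}}V\right)^2 ,
\]
which is infinite when $V=0$. If some queues are observed, this ratio includes the value of the observations. We first consider memory alone.

\begin{proposition}\label{prop:blind}
If no queue is observed, then
\begin{equation}\label{eq:blind}
V=\min\Bigl\{\sum_{s\in\cS}\Bigl(\sigma_s^2+\sum_{d:\,s\in\Gamma_d}\lambda_dw_{ds}^2\Bigr)^{1/2}:\ \sum_{s\in\Gamma_d}w_{ds}=1\text{ for all }d\Bigr\}\ ,
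\end{equation}
and the following hold.
\begin{enumerate}
\item[\rm(i)] With exponential servers $\mathrm{PoF}\le2$, with equality if and only if every dispatcher can reject.
\item[\rm(ii)] In the routing regime, suppose that the servers are identical, the rates $\lambda_d$ are equal, each dispatcher has $k$ options, and all servers have the same number of dispatchers. Then $\mathrm{PoF}=(1+c_s^2)/(1/k+c_s^2)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Here $I_d=\{d\}$, so \eqref{eq:V} reduces to \eqref{eq:blind}. With exponential servers, $V\ge\sum_s\sigma_s=V_{\mathrm{RR}}/\sqrt2$. Equality holds exactly when the weights on all servers can be zero, which proves (i).

In (ii), the partial derivatives of the convex objective are all equal at $w_{ds}=1/k$, so this point is optimal. Each summand there equals $\sqrt{\mu_s(c_s^2+1/k)}$.
\end{proof}

Formula \eqref{eq:blind} shows what the clock contributes. A dispatcher who follows a periodic routing sequence divides its fluctuations in the same proportions as its mean flow. With a clock it can compare its arrival count with $r_dt$, and choose the two sets of proportions separately.

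We turn to the value of observation. For a source $j$, delete from $\cG$ the dispatchers who do not know $j$. Let $\cS_j$ be the set of servers in the component of the vertex $j$ in the remaining graph.

\begin{proposition}\label{prop:pool}
In the routing regime the following hold.
\begin{enumerate}
\item[\rm(i)] If $\Gamma_d=\cS$ for all $d$, and $O=\bigcup_dO_d$, then
\[
V^2=\mu+\sum_{s\in O}\sigma_s^2+\Bigl(\sum_{s\in\cS\setminus O}\sigma_s\Bigr)^2 .
\]
\item[\rm(ii)] In general $V^2\ge\mu+\sum_{s\in\cS}\sigma_s^2$. Equality, which corresponds to a single pooled queue, holds if and only if some server belongs to $\cS_j$ for every source $j$ with $\sigma_j>0$.
\item[\rm(iii)] With exponential servers, equality requires at least $n-1$ observed queues. If every dispatcher has at least two options, it can be achieved by observing $n-1$ queues, each by one dispatcher.
\end{enumerate}
\end{proposition}
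\begin{proof}
(i) Let $k_s$ be the part of $x_s$ in the coordinates $\cD\cup O$. The remaining part has length $b_s=\sigma_s\one\{s\notin O\}$. The vectors $k_s$ are constrained only by their sum, whose squared length is $\mu+\sum_{s\in O}\sigma_s^2$. By the triangle inequality,
\begin{equation}\label{eq:mink}
\sum_s\bigl(b_s^2+\|k_s\|^2\bigr)^{1/2}\ge\Bigl(\bigl(\textstyle\sum_sb_s\bigr)^2+\bigl\|\sum_sk_s\bigr\|^2\Bigr)^{1/2} .
\end{equation}
Equality holds when the sum is divided in proportion to the $b_s$, or equally if they all vanish.

(ii) Let $\bar x=\sum_sx_s$. Its coordinates are $\sigma_j$ for dispatchers and $-\sigma_j$ for servers, so $V\ge\|\bar x\|$ is the stated inequality. Equality holds exactly when some allocation has $x_s=\alpha_s\bar x$ for a probability vector $\alpha$.

For a fixed $j$, consider the graph that defines $\cS_j$. The feasible vectors $(w_s^j)_{s\in\cS}$ are those that sum to zero over the servers of each other component, and whose sum over $\cS_j$ is $1$ if $j\in\cD$ and $-1$ if $j\in\cS$. Thus $\alpha$ is attainable if and only if it is supported on $\cS_j$ whenever $\sigma_j>0$.

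(iii) An unobserved server has $\cS_s=\{s\}$, so (ii) allows at most one. For the converse, root a spanning tree of $\cG$ at a server, and let every other server be observed by its parent dispatcher. Successive dispatchers on a path toward the root are then joined by arcs $d'\to d$. Every dispatcher on the path from $j$ to the root therefore knows $j$, and the root belongs to every $\cS_j$.
\end{proof}

For a single dispatcher, the cases $O=\emptyset$ and $O=\cS$ of part (i) fall within the setting of \citet{Y25}. Part (i) shows that when routes are unrestricted, neither the number of dispatchers nor the identity of the observer affects the leading term.

With restricted routes the identity of the observer does matter. Table~\ref{tbl:1} concerns three exponential servers of rate one and two dispatchers, with $\Gamma_a=\{1,2\}$, $\Gamma_b=\{2,3\}$ and $\lambda_a=\lambda_b=3/2$. In the first row, $V$ is the minimum over $w$ of $2\sqrt{1+3w^2/2}+\sqrt{1+3(1-w)^2}$. The other rows follow from \eqref{eq:mink} and Proposition~\ref{prop:pool}(ii).

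\begin{table}[h]
\centering
\begin{tabular}{ccllcr}
\hline
$O_a$ & $O_b$ & $I_a$ & $I_b$ & $V^2$ & PoF\\
\hline
$\emptyset$ & $\emptyset$ & $a$ & $b$ & $\approx13.43$ & 1.34\\
$\{3\}$ & $\emptyset$ & $a,b,3$ & $b$ & $3/2+(1+\sqrt{11/2})^2$ & 1.42\\
$\{2\}$ & $\emptyset$ & $a,b,2$ & $b$ & $3/2+(1+\sqrt{7/2})^2$ & 1.85\\
$\{2\}$ & $\{2\}$ & $a,b,2$ & $a,b,2$ & $8$ & 2.25\\
$\{1\}$ & $\{3\}$ & $a,1$ & $b,3$ & $6$ & 3.00\\
$\{3\}$ & $\{1\}$ & $a,b,1,3$ & $a,b,1,3$ & $6$ & 3.00\\
\hline
\end{tabular}
\caption{Two dispatchers and three servers. Random routing has $V_{\mathrm{RR}}^2=18$, and full observation has $V^2=6$.}\label{tbl:1}
\end{table}

In the second row, $a$ watches a queue that it cannot use, and the whole gain over the first row comes from learning about the arrivals of $b$. In the last row, each dispatcher watches only the queue that it cannot use. Signaling then lets them match a fully informed planner, up to the logarithmic term.

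\end{document}
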